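# Query Limits of Pathwise Sampling with Fourier Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise conditioning turns an approximate draw from a Gaussian process prior into a posterior function that can be evaluated anywhere. We ask how many evaluations such a function can bear before it is distinguishable from an exact draw. We study Matérn-$\nu$ processes on $[0,1]^d$, with a fixed data set and Gaussian evaluation noise of fixed positive variance. We consider all samplers that combine $\ell$ sinusoids with $\ell$ fixed basis functions, provided that both parts obey the prior's mean-square bound on increments up to a constant. Frequencies, phases and weights may have any joint law. We prove that $\ell^{2/3+2\nu/d+o(1)}$ evaluations distinguish every such sampler from the posterior. We then construct one that withstands a constant multiple of $\ell^{2/3+2\nu/d}$ evaluations, even when they are chosen adaptively. With the fixed basis alone, the exponent is at most $1/2+2\nu/d$. The lower bound rests on a test that detects an excess of additive structure in an arbitrary sign function while reading a vanishing fraction of its values.

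## 1 Introduction

A simulation driven by a Gaussian process (GP) evaluates the same random function many times. Wilson et al. (2020, 2021) showed how to make these evaluations cheap. One draws an approximate prior in a basis of $\ell$ functions, usually random Fourier features, and corrects it with Matheron's update rule. For fixed $\ell$, the cost is linear in the number of evaluations $T$.

The accompanying analysis bounds Wasserstein distances and covariance errors in terms of $\ell$. It does not say how $\ell$ must grow with $T$ if the joint law of the simulated output is to remain accurate. There is also much freedom in the construction. Frequencies can be reweighted, coupled, chosen by quadrature or adapted to the data. Weights need not be Gaussian, and other basis functions can be added. How much can these choices achieve?

We answer this question, at the level of exponents, for Matérn-$\nu$ priors on the unit cube and noisy evaluations. We allow any sum of $\ell$ random sinusoids and $\ell$ fixed functions in which neither part is rougher in mean square than the prior, up to a constant. For a fixed data set, the best such sampler remains accurate in total variation for

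$$T=\ell^{\,2/3+2\nu/d+o(1)}$$

evaluations. The main contribution is the impossibility half of this statement, which assumes no independence, stationarity or Gaussianity of the sampler.

The two terms in the exponent have different origins. Measuring one increment on a grid of about $\ell$ points takes about $\ell^{2\nu/d}$ noisy evaluations. Roughly $\ell^{2/3}$ such increments then expose the sinusoids, although this is far too few to identify them.

Section 2 states the results and relates them to earlier work. Section 3 builds a test for sign functions on a finite vector space, and Section 4 applies it to GP posteriors. Section 5 constructs a sampler that attains the exponent. Section 6 concludes.

**Notation.** We write $f_n=f(X_n)$ for the values of $f$ at the training locations and $K_{n,n}$ for their prior covariance. Inner products and $L^2$ norms of functions on a finite set use the uniform probability measure. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $\preceq$ is the positive semi-definite order. Constants may depend on the kernel, the dimension and the noise variance, but never on $\ell$, $T$ or the data.

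## 2 Querying sample paths

Let $\mathcal X=[0,1]^d$, and let $f\sim\mathcal{GP}(0,k)$ have Matérn spectral density

$$\rho(\omega)\propto(\kappa^2+|\omega|^2)^{-\nu-d/2},\qquad \nu,\kappa>0.$$

We observe $y$ at $n\ge0$ locations $X_n\subset\mathcal X$ under Gaussian noise of variance $\sigma^2>0$. The posterior $f\mid y$ has mean $\mu$. Given an approximate prior $\tilde f$, the Gaussian pathwise update returns

$$g(\cdot)=\tilde f(\cdot)+k(\cdot,X_n)(K_{n,n}+\sigma^2I)^{-1}(y-\tilde f_n-\varepsilon),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I). \tag{1}$$

When $\tilde f=f$, this has the law of $f\mid y$ (Wilson et al., 2021, Section 5.1).

### 2.1 Strategies and samplers

A *strategy* interacts with one draw of a random function $g$. At step $t$ it chooses $x_t\in\mathcal X$, possibly at random and using earlier answers. It receives

$$\gamma_t=g(x_t)+\varepsilon_t,$$

where the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent. Locations may repeat. An Euler–Maruyama simulation with scalar drift $g$ and additive diffusion is an example, as long as its inputs stay in $\mathcal X$.

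Let $\mathrm{TV}_T(g,g')$ be the supremum, over $T$-step strategies, of the total variation distance between the transcripts produced by $g$ and $g'$. The *horizon* of $g$ is the largest $T$ with $\mathrm{TV}_T(g,f\mid y)\le1/2$.

Put $s=\lceil\nu+d/2\rceil$, and let $\Delta_h^s$ be the $s$-fold forward difference with step $h$ in the first coordinate.

**Definition.** An *$(\ell,B)$-sampler* is a random function

$$g=\mu+g_1+g_2,\qquad g_1(x)=\sum_{j=1}^{\ell}a_j\cos(\omega_j^\top x+\tau_j),\qquad g_2\in V, \tag{2}$$

where $V$ is a deterministic space of dimension at most $\ell$, such that

$$\mathbb E\,|\Delta_h^sg_i(x)|^2\le Bh^{2\nu},\qquad i=1,2, \tag{3}$$

whenever the difference is defined within $\mathcal X$. The space $V$ and the joint law of all random quantities are otherwise arbitrary, and may depend on the data.

The prior itself satisfies (3), by Lemma 6 below. So does any random function whose second-moment kernel is $\preceq k$. If $\tilde f$ has this property, then so does the random part of the update in (1), whose second-moment kernel is at most

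$$k(\cdot,X_n)(K_{n,n}+\sigma^2I)^{-1}k(X_n,\cdot)\preceq k.$$

The definition therefore covers (1) with any unbiased Fourier feature prior, however its frequencies are weighted or coupled. It also covers truncated Karhunen–Loève priors. The $n$ canonical basis functions $k(\cdot,x_i)$ count toward $V$. Finite element priors, sparse updates and iterative solvers also have the form (2), and are covered whenever (3) holds.

### 2.2 Main results

Define

$$\alpha=\frac23+\frac{2\nu}{d}.$$

**Theorem 1 (Lower bound).** *Let $B,\delta>0$ and $\alpha'>\alpha$. The following holds for all sufficiently large $\ell$. For every data set with $n\le\ell$ and every $(\ell,B)$-sampler $g$, there is a deterministic list of at most $\ell^{\alpha'}$ locations at which the noisy values of $g$ and of $f\mid y$ have total variation distance at least $1-\delta$.*

*For samplers with $g_1=0$, the same holds for every $\alpha'>1/2+2\nu/d$.*

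**Theorem 2 (Matching construction).** *There are constants $B$ and $C$ with the following property. For every $\ell\ge2$, there is a data-independent prior $\tilde f$ such that, whenever $n\le\ell$, its update (1) is an $(\ell,B)$-sampler and*

$$\mathrm{TV}_T(g,f\mid y)\le C\left(\frac{n+T}{\ell^{\alpha}}\right)^{3/2}\qquad\text{for all }T.$$

For fixed data and any sufficiently large fixed $B$, the best horizon is thus $\ell^{\alpha+o(1)}$. Fixed bases satisfying (3) fall short by a factor of at least $\ell^{1/6-o(1)}$. This includes the Karhunen–Loève basis, despite its optimality in mean square.

### 2.3 Historical remarks

Random Fourier features were introduced to machine learning by Rahimi and Recht (2007). Wilson et al. (2020, 2021) transferred error bounds for such priors to their pathwise posteriors.

The closest precedent for our criterion is Stephenson et al. (2022). They show that order $T^2\log T$ Fourier features suffice for accuracy in total variation at $T$ fixed, noisy locations. For random neural networks, Celli and Peccati (2025) obtain total variation bounds inversely proportional to the width, with constants depending on a fixed set of inputs. These results analyze particular samplers. We know of no earlier bound comparable to Theorem 1 for arbitrary laws of frequencies and weights.

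Testing Fourier sparsity over finite groups is a related problem (Gopalan et al., 2011). Over $\mathbb F_2^m$, Yaroslavtsev and Zhou (2019) test $\ell$-sparsity with $O(\ell)$ queries. They prove a non-adaptive lower bound of $\Omega(\sqrt\ell)$ by comparing sparse functions with white noise. Our task is easier than general sparsity testing, since we only need to separate sparse functions from noise. However, we need sublinearly many queries and must allow arbitrary real frequencies.

Several of our tools have established origins. The $U^2$ norm is that of Gowers (2001). Sorting Fourier weight by rank and passing to structured subsets is reminiscent of the analysis of Grassmann graphs by Khot et al. (2018). The quadratic statistic in Lemma 8 is of the kind used by Kong and Valiant (2018). Lemma 9 parallels the martingale proof of the logarithmic Sobolev inequality (Lehec, 2013). Treating frequency bands separately is standard in spectral simulation (Kramer et al., 2007), and Lemma 11 is a form of the periodization result of Bachmayr et al. (2018).

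## 3 Detecting additive structure in sign functions

Fix a positive multiple $m$ of three, and let $q\to\infty$ through the odd primes. Set

$$G=\mathbb F_q^m,\qquad P=q^m,\qquad M=P^{2/3}.$$

A *test* reads a function $F:G\to\{\pm1\}$ on a random set chosen independently of $F$. When we assert that a test accepts or rejects, we mean with probability $1-o(1)$, uniformly over the stated inputs. Some tests include points independently at random. If such a test selects more than twice the expected number of points, it stops without reading them. This will always have probability $o(1)$.

Let $\mathcal Q=\{x\in G^4:x_1+x_4=x_2+x_3\}$ be the group of additive quadruples, and define

$$\Theta(F)=\|F\|_{U^2}^4=\mathbb E_{x\in\mathcal Q}\prod_{i=1}^4F(x_i).$$

Independent signs give $\Theta$ of order $1/P$. A subspace with $M$ points contains $M^3=P^2$ quadruples, which suggests that it can reveal a much larger value. The difficulty is that $F$ is arbitrary. Its excess of quadruples might come from rare configurations that a random subspace misses. We deal with this by combining two kinds of sample.

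### 3.1 Scattered samples

A *pattern* of order $r$ is one of the following random tuples, with $u,v$ independent and uniform in $G$.

- For $r=2$, it is $(u,w+u)$ for a fixed $w\ne0$, or $(u,w-u)$ for a fixed $w$.
- For $r=4$, it is $(z_i+a_iu+b_iv)_{i\le4}$, where $z_i\in G$ and the vectors $(a_i,b_i)\in\mathbb F_q^2$ are pairwise linearly independent.

There are at most $P^8$ patterns. The *bias* $\psi$ of a pattern is the expected product of $F$ over its entries, where tuples with a repeated entry contribute zero. Call $F$ *regular* if every pattern satisfies $|\psi|\le2qM^{-r/8}$.

**Lemma 3.** *There is a test that reads $O(qM)$ values, accepts a uniformly random $F$, and rejects every $F$ that is not regular.*

*Proof.* Include each point of $G$ independently with probability $\theta=M/P$. Estimate each bias by keeping the tuples whose entries were all included, and multiplying by $\theta^{-r}$. This estimator is unbiased. Two tuples sharing $j\ge1$ points contribute a covariance of at most $\theta^{-j}$, and disjoint tuples contribute nothing.

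Two independent draws of an order-two pattern intersect with probability at most $4/P$. The variance is therefore at most $4/(P\theta^2)=4M^{-1/2}$.

The entries of an order-four pattern are uniform and pairwise independent. Two draws intersect with probability at most $16/P$, and share two or more points with probability at most $72/P^2$. The variance is at most

$$\frac{16}{P\theta}+\frac{72}{P^2\theta^4}=\frac{88}{M}.$$

In both cases, the error exceeds $20M^{-r/8}$ with probability at most $1/4$. Repeat the sampling $q$ times and take medians. All medians have this accuracy except with probability $P^8e^{-q/8}=o(1)$. Reject if any median exceeds $qM^{-r/8}$ in absolute value. Every irregular $F$ is then rejected.

For uniformly random $F$, a bias is a multilinear polynomial of degree $r$ in independent signs, with

$$\mathbb E\psi^2\le r!\,P^{-r/2}=r!\,M^{-3r/4}.$$

Bonami's (1970) inequality states that $\|\psi\|_p\le(p-1)^{r/2}\|\psi\|_2$ for $p\ge2$. With $p=26$, it gives $\mathbb P(|\psi|>M^{-r/8})=O(M^{-13})$. A union bound over at most $P^8=M^{12}$ patterns shows that the test accepts. ∎

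### 3.2 Partial averages

Let $W=\{u\in\mathbb F_q^4:u_1+u_4=u_2+u_3\}$, so that $\mathcal Q=W\otimes G$. For $x\in\mathcal Q$, put $\Phi(x)=\prod_iF(x_i)$ if the four entries are distinct, and $\Phi(x)=0$ otherwise.

For a subspace $U\subseteq W$, let $\Phi_U(x)$ be the average of $\Phi$ over the coset $x+U\otimes G$. In particular, $\Phi_W$ is a constant and

$$|\Phi_W-\Theta|\le6/P. \tag{4}$$

Regularity gives a uniform bound on the two-dimensional averages.

**Lemma 4.** *If $F$ is regular and $\dim U=2$, then $\|\Phi_U\|_\infty^2=O(\Theta+q^4/M)$.*

*Proof.* Parameterize a coset as $x_i=z_i+a_iu+b_iv$, with $u,v\in G$. The vectors $p_i=(a_i,b_i)$ span $\mathbb F_q^2$ and satisfy $p_1+p_4=p_2+p_3$.

If two entries coincide identically, then $\Phi_U=0$ on this coset. Otherwise, dropping the requirement of distinct entries changes the average by at most $6/P$. Three cases remain.

*The $p_i$ are pairwise independent.* The coset is a pattern, so $|\Phi_U|\le2qM^{-1/2}$.

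*Some pair $p_i,p_j$ is dependent and the other pair $p_k,p_l$ is independent.* Change parameters so that $x_i$ and $x_j$ do not depend on $v$. Then $b_k=\pm b_l\ne0$. Averaging $F(x_k)F(x_l)$ over $v$ gives one of

$$\mathbb E_zF(z)F(z-w),\qquad \mathbb E_zF(z)F(w-z),$$

with $w=x_k-x_l$ or $w=x_k+x_l$, respectively. This $w$ depends only on $u$, and it is uniform because $p_k,p_l$ are independent. Both displayed functions of $w$ have mean square $\Theta$. By Cauchy–Schwarz, $|\Phi_U|\le\sqrt\Theta+6/P$.

*Some pair and the other pair are both dependent.* The two pairs span complementary lines. The linear relation then forces the vectors within each pair to be nonzero and equal up to sign. Up to $O(1/P)$, the average is a product of two biases of order two. It is therefore $O(q^2M^{-1/2})$. ∎

### 3.3 Subspace samples

We now estimate the energies of all the partial averages at once. Among those that are abnormally large, one of least dimension can be detected reliably.

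**Proposition 5.** *There is a test that reads $O(qP^{2/3})$ values, accepts a uniformly random $F$, and rejects every $F$ with $\Theta(F)\ge q^7/P$.*

*Proof.* Let $H=\mathbb F_q^{2m/3}$, so that $|H|=M$. Independently draw a uniform linear map $A:H\to G$ and a uniform $z\in\mathcal Q$. Read $F$ on the four sets $z_i+AH$. This reveals $\Phi(z+Aw)$ for every $w\in W\otimes H$, where $A$ acts on each of the four entries.

For every subspace $U\subseteq W$, define

$$\tilde\Phi_U(x)=\mathbb E_{w\in U\otimes H}\,\Phi(x+Aw),$$

$$r_U=M^{\dim U}\|\Phi_U\|_2^2,\qquad \tilde r_U=M^{\dim U}\,\mathbb E_{w\in W\otimes H}\,\tilde\Phi_U(z+Aw)^2.$$

Each $\tilde r_U$ is computable from the values read. Reject if some $\tilde r_U>q^5$, or if the test of Lemma 3 rejects. For large $q$, there are at most $3q^2$ subspaces $U$.

*Second moments.* Characters of $\mathcal Q$ correspond to linear maps $\chi:W\to G^*$. Averaging over $U\otimes G$ keeps exactly the characters with $U\subseteq\ker\chi$. Averaging over $A(U\otimes H)$ keeps exactly those with $A^\top\chi(U)=0$. The latter event has probability $M^{\dim U'-\dim U}$, where $U'=U\cap\ker\chi$.

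Grouping characters by $U'$ and using Parseval's identity gives

$$M^{\dim U}\,\mathbb E_A\|\tilde\Phi_U-\Phi_U\|_2^2\le\sum_{U'\subsetneq U}r_{U'},\qquad \mathbb E_{A,z}\,\tilde r_U\le\sum_{U'\subseteq U}r_{U'}. \tag{5}$$

Here we used that $z+Aw$ is uniform and independent of $A$ for each $w$. When $U=W$, every nonzero character survives with probability at most $1/M$. Hence, for any real function $\Psi$ on $\mathcal Q$,

$$\operatorname{Var}_{A,z}\big(\mathbb E_{w\in W\otimes H}\Psi(z+Aw)\big)\le\|\Psi\|_2^2/M. \tag{6}$$

*Random inputs.* For uniformly random $F$, we have $\mathbb E_F\Phi(x)\Phi(x')=0$ unless $x'$ is a permutation of $x$. Thus

$$\mathbb E_F\,r_U\le24(M/P)^{\dim U}\le24.$$

By (5), Markov's inequality and a union bound, some $\tilde r_U$ exceeds $q^5$ with probability at most $216/q$. Together with Lemma 3, this shows that the test accepts.

*Structured inputs.* Suppose $\Theta\ge q^7/P$. By Lemma 3, we may assume that $F$ is regular. Call $U$ *heavy* if $r_U\ge q^{3\dim U+3}$. The zero subspace is not heavy. By (4), $r_W=(P\Phi_W)^2\ge(q^7-6)^2$, so $W$ is heavy.

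Choose a heavy $U$ of least dimension $j\ge1$. The first sum in (5) is at most $3q^2q^{3j}\le3r_U/q$. By Markov's inequality, with probability at least $1-48/q$,

$$\mathbb E_w(\tilde\Phi_U-\Phi_U)(z+Aw)^2\le\tfrac1{16}\|\Phi_U\|_2^2. \tag{7}$$

We claim that, with probability $1-o(1)$,

$$\mathbb E_w\Phi_U(z+Aw)^2\ge\tfrac14\|\Phi_U\|_2^2. \tag{8}$$

If $j=3$, then $\Phi_U$ is constant and (8) always holds. Otherwise, apply (6) to $\Psi=\Phi_U^2$. By Chebyshev's inequality, (8) fails with probability at most

$$\frac{2\|\Phi_U\|_\infty^2}{M\|\Phi_U\|_2^2}=\frac{2M^{j-1}\|\Phi_U\|_\infty^2}{r_U}.$$

For $j=1$, this is at most $2q^{-6}$. For $j=2$, (4) gives $\Theta\le2\Phi_W\le2\|\Phi_U\|_2=2\sqrt{r_U}/M$. Lemma 4 then bounds the failure probability by

$$O\big((\sqrt{r_U}+q^4)/r_U\big)=o(1),$$

since $r_U\ge q^9$. This proves the claim.

Finally, (7), (8) and the triangle inequality give $\tilde r_U\ge r_U/16\ge q^6/16>q^5$. The test rejects. ∎

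## 4 Distinguishing approximate posteriors from exact ones

We will convert a sample path into a sign function on $G$. Exact posterior draws will give independent signs. A sampler with enough energy at the grid scale will give signs that correlate with either its sinusoids or its fixed basis.

### 4.1 Increments

**Lemma 6.** *There are $c_0,c_1>0$ such that, for $0<h\le1$, the variables $h^{-\nu}\Delta_h^sf(hj)$, $j\in\mathbb Z^d$, have variance at least $c_0$, and every finite subfamily has covariance $\preceq c_1I$.*

*Proof.* Substitute $\theta=h\omega$ in the spectral representation. A linear combination with coefficients $b_j$ has variance equal to a fixed multiple of

$$\int_{\mathbb R^d}\Big|\sum_jb_je^{\mathrm i\theta^\top j}\Big|^2\frac{|e^{\mathrm i\theta_1}-1|^{2s}}{(\kappa^2h^2+|\theta|^2)^{\nu+d/2}}\,d\theta.$$

Since $2s\ge2\nu+d$, the fraction is at most $C(1+|\theta|)^{-2\nu-d}$. Its $2\pi$-periodization is bounded, so Parseval's identity gives the upper bound. For the lower bound, take one nonzero coefficient and note that the fraction is smallest at $h=1$. ∎

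### 4.2 Sinusoids

Real frequencies need not define characters of $G$. A rank argument avoids this problem. We identify $G$ with $\{0,\dots,q-1\}^m$.

**Lemma 7.** *Let $Z:G\to\mathbb R$ be a linear combination of $2\ell$ exponentials $e^{\mathrm i\theta^\top x}$, with $\theta\in\mathbb R^m$. Suppose that $\|Z\|_2\le D$ and $\langle F,Z\rangle\ge c>0$. Then $\Theta(F)\ge c'/\ell$ for all $q\ge q_0$, where $c'>0$ and $q_0$ depend only on $c,D,m$.*

*Proof.* Form the matrices $\mathbf F_{x,x'}=F(x+x')/P$ and $\mathbf Z_{x,x'}=Z(x+x')/P$, with addition in $G$. Then

$$\operatorname{tr}\mathbf F^4=\Theta,\qquad \operatorname{tr}(\mathbf F\mathbf Z)\ge c,\qquad \|\mathbf Z\|_{\mathrm F}\le D.$$

Put $L=\lceil20mD^2/c^2\rceil$ and assume $q\ge L$. Split $\{0,\dots,q-1\}$ into $L$ intervals of diameter at most $q/L$. This partitions the matrices into $L^{2m}$ blocks.

Call a block *good* if each carry indicator $\mathbf 1\{x_i+x_i'\ge q\}$ is constant on it. On a good block, addition in $G$ is integer addition followed by a fixed translation. Each exponential then factors, so the block of $\mathbf Z$ has rank at most $2\ell$.

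Every entry of a bad block has $|x_i+x_i'-q|\le2q/L$ for some $i$. Such entries form a fraction at most $5m/L$ of the matrix. Let $\mathbf Z'$ be $\mathbf Z$ with its bad blocks set to zero. Then

$$\operatorname{rank}\mathbf Z'\le2\ell L^{2m},\qquad \operatorname{tr}(\mathbf F\mathbf Z')\ge c-D\sqrt{5m/L}\ge c/2.$$

Hölder's inequality for Schatten norms gives

$$c/2\le\|\mathbf F\|_{S_4}\|\mathbf Z'\|_{S_{4/3}}\le\Theta^{1/4}(2\ell L^{2m})^{1/4}D.$$

Rearranging proves the claim. ∎

### 4.3 Fixed bases

**Lemma 8.** *Let $m\ge9$, and let $\Pi$ be the orthogonal projection onto a known space of functions on $G$ of dimension at most $P/q^8$. There is a test that reads $O(\sqrt P)$ values, accepts a uniformly random $F$, and rejects every $F$ with $\|\Pi F\|_2^2\ge2/q$.*

*Proof.* Let $\Pi_0$ be the matrix of $\Pi$ with its diagonal set to zero. Its operator norm is at most one, and $\|\Pi_0\|_{\mathrm F}^2\le P/q^8$.

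Include each point independently with probability $P^{-1/2}$. Put $b_x=\sqrt P$ for included points and $b_x=0$ otherwise. Reject if

$$S=\frac1P\sum_{x,x'}\Pi_0(x,x')F(x)F(x')b_xb_{x'}>\frac1q.$$

Given $F$, the mean of $S$ is $\|\Pi F\|_2^2-\operatorname{tr}\Pi/P$. Expanding in the centered variables $b_x-1$ bounds its variance by $4P^{-1/2}+2q^{-8}=o(q^{-2})$. For uniformly random $F$, the conditional mean is centered and has variance $2\|\Pi_0\|_{\mathrm F}^2/P^2=o(q^{-2})$. Chebyshev's inequality gives both claims. ∎

### 4.4 The lower bound

*Proof of Theorem 1.* Fix a large multiple $m$ of $3d$. Let $q$ be the least odd prime with $q^{m-8}\ge\ell$. By Bertrand's postulate,

$$\ell\le P/q^8,\qquad q=O(\ell^{1/(m-8)}).$$

Put $R=q^{m/d}$ and $h=1/(R+s)$. Identify the grid $\{0,\dots,R-1\}^d$ with $G$ by writing each coordinate in base $q$. For the function $g$ being queried, set

$$Z(j)=h^{-\nu}\Delta_h^s(g-\mu)(hj).$$

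*Whitening.* When $g=f\mid y$, the vector $Z$ is centered Gaussian. Call its covariance $\Gamma$. Conditioning subtracts a positive semi-definite matrix of rank at most $n$ from the prior covariance. For large $\ell$, Lemma 6 therefore gives

$$\Gamma\preceq c_1I,\qquad \operatorname{tr}\Gamma\ge c_0P-c_1n\ge c_0P/2. \tag{9}$$

To measure $Z(j)$, query each of its $s+1$ locations $\lceil4^s\sigma^2h^{-2\nu}\rceil$ times and average. This takes $O(P^{2\nu/d})$ queries and leaves Gaussian error of variance $v\le1$. We use separate queries for different $j$ and measure each $j$ at most once, so these errors are independent.

Let $\lambda=c_1+1$. We also add the entries of a privately drawn Gaussian vector with covariance $(\lambda-v)I-\Gamma$. We can thus read any entry of

$$Y=Z+\eta,\qquad \eta\sim\mathcal N(0,\lambda I-\Gamma),$$

where $\eta$ is independent of $g$. Put $F=\operatorname{sign}Y$. For the exact posterior, $Y\sim\mathcal N(0,\lambda I)$, so $F$ is uniformly random.

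The variances $v_j$ of the $\eta_j$ lie in $[1,\lambda]$, and their correlation matrix is $\preceq\lambda I$. By the Schur product theorem, so are its entrywise positive integer powers. Expanding in Hermite polynomials gives

$$\operatorname{Var}\sum_ju_j(\eta_j)\le\lambda\sum_j\operatorname{Var}u_j(\eta_j) \tag{10}$$

for all square-integrable functions $u_j$.

*Checking the energy.* Average $e^{v_j/2}\cos Y(j)$ over $q$ independent uniform grid points. For the exact posterior, the mean of this statistic is $\mathbb E_je^{-\Gamma_{jj}/2}$. By (9), this is at most $1-4c_2$ for a constant $c_2>0$. Conditionally on any given $Z$, the mean is

$$\mathbb E_j\cos Z(j)\ge1-2\,\mathbb E_j\min\{Z(j)^2,1\}.$$

The variance is $O(1/q)$ in both situations, by independence in the first and by (10) in the second. The *energy test* rejects if the statistic exceeds $1-3c_2$. It accepts the exact posterior, and it rejects unless

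$$\mathbb E_j\min\{Z(j)^2,1\}>c_2. \tag{11}$$

*Combining the tests.* Run the energy test and the tests of Proposition 5 and Lemma 8. In the last of these, $\Pi$ projects onto the image of $V$ under differencing and restriction to the grid. Reject if any test rejects. The exact posterior is accepted with probability $1-o(1)$.

Now let $g$ be an $(\ell,B)$-sampler, and write $Z=Z_1+Z_2$ according to (2). Put $D^2=4B/\delta$. By (3) and Markov's inequality, both $\|Z_i\|_2\le D$ with probability at least $1-\delta/2$. Fix such a draw. We may assume (11), since otherwise the energy test rejects.

For each real $z$,

$$\mathbb E\,[z\operatorname{sign}(z+\eta_j)]=|z|\,\mathbb P(|\eta_j|<|z|)\ge c\min\{z^2,1\}.$$

By (10), the variance of $\langle F,Z\rangle$ is at most $4\lambda D^2/P$. Hence $\langle F,Z\rangle\ge2c_3$ with probability $1-o(1)$, for a constant $c_3>0$. One of two alternatives then holds.

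- If $\langle F,Z_2\rangle\ge c_3$, then $\|\Pi F\|_2\ge c_3/D$. The test of Lemma 8 rejects.
- If $\langle F,Z_1\rangle\ge c_3$, then Lemma 7 applies. Indeed, differencing multiplies each exponential by a constant, and grid coordinates are linear in their digits. For large $\ell$, we get $\Theta(F)\ge c'/\ell\ge c'q^8/P\ge q^7/P$. The test of Proposition 5 rejects.

The rejection probabilities under the sampler and the posterior therefore differ by at least $1-\delta/2-o(1)$. Some realization of the tester's private randomness achieves this difference, and it fixes the list of locations.

*Counting queries.* The total is

$$O(qP^{2/3+2\nu/d})=O\big(\ell^{(m\alpha+1)/(m-8)}\big).$$

This is at most $\ell^{\alpha'}$ once $m$, and then $\ell$, are large enough. If $g_1=0$, the second alternative cannot occur. We omit Proposition 5, and the count becomes $O(P^{1/2+2\nu/d})$. ∎

## 5 Sampling up to the limit

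To attain the exponent, we draw low frequencies exactly and use random features only for the remaining variance. We first need to control their error under adaptive queries.

### 5.1 Adaptive queries

Take $\sigma=1$ and fix a deterministic $T$-step strategy. Let $f\sim\mathcal{GP}(0,k)$ for any bounded kernel, and let $g$ satisfy $\mathbb E\sup|g|^2<\infty$.

When the strategy is run on $g$, write $\gamma=g_T+\varepsilon$ for the vector of answers and $K$ for the kernel matrix of the locations visited. Put $\Sigma=K+I$. Let $\mathbb P_g$ and $\mathbb P_f$ denote the two laws of the answers.

**Lemma 9.** *With expectations taken under $g$,*

$$2\,\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_f)\le\mathbb E\,\big|\Sigma^{-1/2}\,\mathbb E(g_T-K\varepsilon\mid\gamma)\big|^2.$$

*Proof.* Let $\Sigma=LL^\top$ be the Cholesky factorization. Row $t$ of both $L$ and $L^{-1}$ is determined by $\gamma_{<t}$.

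Under $f$, the conditional law of $\gamma_t$ is Gaussian with variance $L_{tt}^2$. The derivative of its log-density is $-(L^{-1}\gamma)_t/L_{tt}$. Under $g$, the conditional law is a Gaussian convolution, and the corresponding derivative is $-\mathbb E(\varepsilon_t\mid\gamma_{\le t})$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $2\,\mathrm{KL}(p\|p_0)\le v\int p\,|(\log(p/p_0))'|^2$ when $p_0$ is Gaussian with variance $v$. Together with the chain rule, it gives

$$2\,\mathrm{KL}(\mathbb P_g\|\mathbb P_f)\le\sum_t\mathbb E\big[(L^{-1}\gamma)_t-L_{tt}\,\mathbb E(\varepsilon_t\mid\gamma_{\le t})\big]^2.$$

Define $\zeta=L^{-1}\gamma-L^\top\varepsilon=L^{-1}(g_T-K\varepsilon)$. For $j>t$, we have $\mathbb E(L_{jt}\varepsilon_j\mid\gamma_{\le t})=0$, because $\varepsilon_j$ is independent of $\gamma_{<j}$. The bracket above therefore equals $\mathbb E(\zeta_t\mid\gamma_{\le t})$. By Jensen's inequality, its second moment is at most that of $\mathbb E(\zeta_t\mid\gamma)$. Summing over $t$ proves the claim. ∎

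### 5.2 Redrawn features

**Lemma 10.** *Let $\phi(x,\theta)$ be measurable, with $|\phi|\le b$. Draw $\theta_j\sim\pi$ and $w_j\sim\mathcal N(0,1)$ independently, and put $\tilde f=\ell^{-1/2}\sum_{j\le\ell}w_j\phi(\cdot,\theta_j)$. If $f$ is the centered GP with the same covariance, then*

$$\mathrm{TV}_T(\tilde f,f)\le CN^{3/2}/\ell,\qquad N=Tb^2/\sigma^2,$$

*for an absolute constant $C$.*

*Proof.* Rescale so that $\sigma=1$, and condition on the strategy's private randomness. We may assume $N\le\ell/8$, since otherwise the bound is trivial. Write $\phi_\theta=(\phi(x_t,\theta))_{t\le T}$, so that $K=\int\phi_\theta\phi_\theta^\top\,d\pi$.

The pairs $(w_j,\theta_j)$ remain exchangeable given $\gamma$. In Lemma 9, we may therefore replace $\tilde f_T$ by $\sqrt\ell\,w_1\phi_{\theta_1}$. Let $\mathcal G$ be generated by $\gamma$ and all pairs except the first. Jensen's inequality gives

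$$2\,\mathrm{KL}\le\mathbb E|\Sigma^{-1/2}\xi|^2,\qquad \xi=\mathbb E\big(\sqrt\ell\,w_1\phi_{\theta_1}-K\varepsilon\mid\mathcal G\big). \tag{12}$$

The vector $r=\varepsilon+\ell^{-1/2}w_1\phi_{\theta_1}$ is $\mathcal G$-measurable. Put $u_\theta=\phi_\theta^\top r$ and $s_\theta=|\phi_\theta|^2\le N$.

Let $\mathbb P_0$ describe the experiment in which the first term of $\tilde f$ is deleted. Given $(w_1,\theta_1)=(w,\theta)$, the likelihood ratio against $\mathbb P_0$ on $\mathcal G$ is $\exp(wu_\theta/\sqrt\ell-w^2s_\theta/(2\ell))$. Integrating out $w$ gives

$$\Lambda_\theta=(1+s_\theta/\ell)^{-1/2}\exp\frac{u_\theta^2}{2(\ell+s_\theta)}.$$

The full likelihood ratio on $\mathcal G$ is $\bar\Lambda=\int\Lambda_\theta\,d\pi\ge1/2$. Given $\mathcal G$, the parameter $\theta_1$ has density $\Lambda_\theta/\bar\Lambda$ with respect to $\pi$, and

$$\mathbb E(w_1\mid\mathcal G,\theta_1=\theta)=\frac{\sqrt\ell\,u_\theta}{\ell+s_\theta}.$$

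With $\Lambda'_\theta=\Lambda_\theta/(1+s_\theta/\ell)$, we obtain $\xi=\int\phi_\theta(\beta_\theta+\beta'_\theta)\,d\pi$, where

$$\beta_\theta=u_\theta(\Lambda'_\theta/\bar\Lambda-1),\qquad \beta'_\theta=\ell^{-1/2}\,\mathbb E(w_1\phi_\theta^\top\phi_{\theta_1}\mid\mathcal G).$$

For any vector $a$, Cauchy–Schwarz gives $(a^\top\xi)^2\le a^\top Ka\int(\beta_\theta+\beta_\theta')^2\,d\pi$. Since $K\preceq\Sigma$,

$$|\Sigma^{-1/2}\xi|^2\le\int(\beta_\theta+\beta'_\theta)^2\,d\pi. \tag{13}$$

We bound the two terms separately. First,

$$|\beta'_\theta|\le(N/\ell)\,\mathbb E\big(|u_{\theta_1}|\,\big|\,\mathcal G\big).$$

The sum $\phi_{\theta_1}^\top\varepsilon$ is a martingale with variance at most $N$. Thus $\mathbb Eu_{\theta_1}^2\le2N+2N^2/\ell\le3N$, and $\mathbb E(\beta'_\theta)^2\le3N^3/\ell^2$.

Second, under $\mathbb P_0$ we have $u_\theta=\sum_t\phi(x_t,\theta)\varepsilon_t$. Successive conditioning gives $\mathbb E_0e^{au_\theta}\le e^{a^2N/2}$ for real $a$. Hence $z=u_\theta^2/N$ satisfies $\mathbb P_0(z>t)\le2e^{-t/2}$. Both $\Lambda_\theta$ and $\Lambda_\theta'$ lie between

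$$1-2N/\ell\qquad\text{and}\qquad1+(N/\ell)\,ze^{z/16}.$$

They are therefore within $CN/\ell$ of one in $L^4(\mathbb P_0)$. By Minkowski's inequality, so is $\bar\Lambda$. Cauchy–Schwarz now yields

$$\mathbb E\beta_\theta^2=\mathbb E_0\big[\bar\Lambda^{-1}u_\theta^2(\Lambda'_\theta-\bar\Lambda)^2\big]\le CN^3/\ell^2.$$

Combining (12), (13) and Pinsker's inequality finishes the proof. ∎

### 5.3 Splitting the prior

We return to the Matérn kernel, viewed as a function of the difference of its arguments.

**Lemma 11.** *There are $L>0$ and coefficients $0<\lambda_j\le C(1+|j|)^{-2\nu-d}$ such that*

$$k(x)=\sum_{j\in\mathbb Z^d}\lambda_j\cos(2\pi j^\top x/L),\qquad x\in[-1,1]^d.$$

*Proof.* Let $\chi$ be smooth and even, equal to one on $[-1,1]^d$, and supported in $[-2,2]^d$. For $L>4$, put

$$e_L=\chi\sum_{i\in\mathbb Z^d\setminus\{0\}}k(\cdot+Li).$$

Away from the origin, $k$ is smooth, and it decays exponentially together with its derivatives. Thus $e_L\to0$ in every $C^r$ norm. Since the Fourier transform $\hat k$ is bounded below by an inverse polynomial, $|\hat e_L|\le\hat k/2$ everywhere for large $L$.

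The $L$-periodization of $k-e_L$ equals $k$ on $[-1,1]^d$. Its Fourier coefficients $L^{-d}(\hat k-\hat e_L)(2\pi j/L)$ have the required bounds. ∎

*Proof of Theorem 2.* Let $J$ be the largest integer with $(2J+1)^d\le\ell/2$. On $\mathcal X$, write $f=f_{\rm lo}+f_{\rm hi}$ as a sum of independent GPs. Their kernels are the parts of the series in Lemma 11 with $|j|_\infty\le J$ and $|j|_\infty>J$.

The first process is a sum of at most $\ell/2$ sinusoids, and we draw it exactly. The second has variance

$$v=\sum_{|j|_\infty>J}\lambda_j\le C\ell^{-2\nu/d}.$$

Replace it by the sum $\tilde f_{\rm hi}$ of Lemma 10, built from $\lfloor\ell/2\rfloor$ features

$$\sqrt{2v}\cos(2\pi j^\top x/L+\tau).$$

Here $j$ is drawn from the tail with probability $\lambda_j/v$, and $\tau$ is uniform on $[0,2\pi]$. These features are redrawn for each path.

The prior $\tilde f=f_{\rm lo}+\tilde f_{\rm hi}$ has at most $\ell$ sinusoids, mean zero and covariance exactly $k$ on $\mathcal X$. By Section 2.1, its update (1) is an $(\ell,B)$-sampler for a constant $B$.

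Any $T$-step strategy against this update can be simulated with $n+T$ queries to $\tilde f_{\rm hi}$. Draw $f_{\rm lo}$ privately, and query the training locations to obtain $\tilde f_n+\varepsilon$. Compute the update term in (1), and add it and $f_{\rm lo}$ to each later answer.

If $\tilde f_{\rm hi}$ is replaced by $f_{\rm hi}$, the same simulation produces the exact posterior transcript. Lemma 10 therefore gives

$$\mathrm{TV}_T(g,f\mid y)\le C\,\frac{\big((n+T)\ell^{-2\nu/d}\big)^{3/2}}{\ell}=C\left(\frac{n+T}{\ell^\alpha}\right)^{3/2}.\qquad∎$$

### 5.4 Discussion

Splitting the prior matters, because ordinary Fourier features have horizon $O(\ell)$ already when $n=0$. To see this, let $Z=h^{-\nu}\Delta_h^s\tilde f(0)$, and separate the event that some frequency has norm above $\Omega$. This gives

$$\mathbb E\min\{Z^2,1\}\le C\ell\,\Omega^{-2\nu}+C(h\Omega)^{2s-2\nu}.$$

Take $\Omega^{2\nu}=a\ell$ and $h^{-2\nu}=a^2\ell$. For a large constant $a$, the right side is as small as desired. The exact increment, in contrast, is Gaussian with variance at least $c_0$. Measuring it to constant accuracy takes $O(\ell)$ queries and separates the two laws.

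For example, take $\nu=5/2$ and $d=4$, as in the empirical study of Wilson et al. (2021, Section 5.6), and sample the prior. The horizons compare as follows.

| Sampler | Horizon |
|---|---|
| Ordinary random Fourier features | $O(\ell)$ |
| Any fixed basis satisfying (3) | at most $\ell^{7/4+o(1)}$ |
| Any sampler satisfying (2) and (3) | at most $\ell^{23/12+o(1)}$ |
| The split prior of Section 5.3 | at least $c\,\ell^{23/12}$ |

The gain from splitting relies on a bounded domain. On all of $\mathbb R^d$, no Fourier sampler with bounded second moments improves on independent features by a power of $\ell$.

**Corollary 12.** *Let $\mathcal X=\mathbb R^d$, and let $k\ne0$ be a continuous stationary kernel with $\sum_{j\in\mathbb Z^d}|k(j)|<\infty$. Replace (3) by $\mathbb Eg_i(x)^2\le B$. Then Theorems 1 and 2 hold with the term $2\nu/d$ deleted, and ordinary random Fourier features attain the exponent $2/3$.*

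*Proof.* In Section 4.4, take $s=0$ and $h=1$. The conclusions of Lemma 6 hold with $c_0=k(0)$ and $c_1=\sum_j|k(j)|$. Each entry of $Y$ now costs $O(1)$ queries, and the rest of the argument is unchanged. For the construction, apply Lemma 10 to the whole prior and simulate the update as before. ∎

## 6 Conclusion

For Matérn priors on the cube, with fixed data and noisy evaluations, the best sampler satisfying (2) and (3) has horizon $\ell^{2/3+2\nu/d+o(1)}$. Within this class, remaining accurate against all $T$-step strategies takes $T^{1/\alpha+o(1)}$ basis functions. The exponent is attained by drawing low frequencies exactly, redrawing high frequencies for each path, and applying the usual pathwise update.

The lower bound concerns worst-case query locations, so a particular simulation may tolerate a smaller basis. It is asymptotic, and it does not address randomly chosen bases other than sinusoids. We have not determined whether the factor $\ell^{o(1)}$ can be removed, or whether condition (3) is necessary.
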